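# Parallel Control from Rest: Time-Invariant Stabilization beyond Brockett's Condition

Claude

*Autonomous unpublished manuscript*

**Summary.** A parallel controller for a nonlinear system $\dot x=f(x,u)$ is a law $\dot u=g(x,u)$ switched on with $u(0)=0$. This paper asks what this initial condition makes possible. Stabilization *from rest* requires that all solutions with $u(0)=0$ converge to the origin, and remain small when $x(0)$ is small. We obtain three results.

1. With at least two inputs, every $C^1$ system that is globally stabilizable by continuous time-periodic feedback is globally stabilizable from rest by a time-invariant parallel law that is $C^1$ away from the origin. No auxiliary state is used. With one input this is false.
2. For smooth driftless systems with at least two inputs that satisfy the Lie algebra rank condition, the law can be made $C^1$ everywhere. For real-analytic ones of dimension at least two, a real-analytic law achieves local stabilization from rest.
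3. An explicit real-analytic, static, time-invariant feedback parks the force-and-torque driven unicycle, with real-valued heading, from every configuration at rest.

For nonholonomic systems, Brockett's condition rules out the same conclusions for arbitrary small $u(0)$.

## 1. Introduction

A standard way to handle a system that is not affine in its input is to command the input rate. The resulting compensator $\dot u=g(x,u)$, also called a parallel controller, can stabilize systems that static feedback cannot [3]. It underlies the fuzzy integral sliding-mode design of Gao et al. [2] and the piecewise affine design of Zhang, Gao, Deng and Qiu [1].

The controller in [1] is initialized with $u(0)=0$, and its integral sliding surface is built so that the intended motion begins at once. The universality analysis in [1], however, concerns plants for which some parallel law is stabilizing from *all* initial pairs $(x(0),u(0))$. When that law is continuous, such plants must satisfy Brockett's condition [4, 5]. This excludes the nonholonomic systems. For these, $u$ is a velocity and a parallel law is a static force feedback, and the failure of smooth static feedback is classical [6].

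Several ways around this obstruction are known. Periodic feedback was studied by Sontag and Sussmann [7]. Coron [8] proved that it stabilizes every driftless system satisfying the Lie algebra rank condition, and Pomet [9] gave explicit laws under a stronger rank condition. Other designs use discontinuities [10], switching logic [11], or auxiliary oscillator states [12, 13]. Time-invariant laws that make the plant itself oscillate go back to Escobar, Ortega and Reyhanoglu [14].

The closest result that we know is due to Yi, Ortega and Zhang [15]. Their smooth time-invariant feedback makes the origin of the nonholonomic integrator stable, with convergence from all configurations outside a set of measure zero. For longer chained forms their result is local and allows convergence to a second invariant set.

Each of these methods gives up time invariance, continuity, the absence of extra states, or some initial configurations. This suggests a question that does not seem to have been considered: *which plants can a parallel law stabilize if it is only ever started from $u(0)=0$?* We show that with two or more inputs, this class contains every plant that periodic feedback can stabilize. The results have three features.

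(i) The input serves as its own clock. The phase of the periodic feedback is recovered from $(x,u)$, so the controller stores nothing but $u$. Two inputs suffice for this, and one does not.

(ii) For smooth driftless systems with two or more inputs that satisfy the rank condition, the law is $C^1$ on the whole space and no initial configuration is excluded.

(iii) The effect does not depend on limited smoothness. A second, explicit construction gives real-analytic laws. They are global for a class containing the unicycle, and local for every real-analytic driftless system of dimension at least two that satisfies the rank condition.

Section 2 formulates the problem. Section 3 presents the two controllers and discusses their universality for driftless systems. Section 4 treats the unicycle and the single-input counterexample, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbb S=\mathbb R/2\pi\mathbb Z$. Smooth means $C^\infty$. Gradients such as $\partial_xV$ are row vectors. For $m\ge2$ we identify $\mathbb R^m$ with $\mathbb C\times\mathbb R^{m-2}$.

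## 2. System Description and Preliminaries

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$
where $f$ is $C^1$ and $f(0,0)=0$. A *parallel law* is
$$\dot u=g(x,u),\tag{2}$$
where $g(0,0)=0$ and $g$ is locally Lipschitz away from the origin. A solution that starts at the origin, or tends to it in finite time, is continued by zero. This convention plays no role when $g$ is $C^1$ everywhere. The points $(x,0)$ are called *rest states*.

**Definition 1.** The law (2) *globally stabilizes* (1) *from rest* if there is a set $\mathcal R\subset\mathbb R^{n+m}$, containing all rest states, with the following properties.

(a) Every solution starting in $\mathcal R$ exists for all $t\ge0$, stays in $\mathcal R$, and tends to the origin.

(b) For each $\epsilon>0$ there is $\delta>0$ such that every solution starting in $\mathcal R$ with norm below $\delta$ keeps its norm below $\epsilon$.

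The stabilization is *local* if $\mathcal R$ is only required to contain the rest states near the origin. In that case $g$ need only be defined near the origin.

**Remark 1.** By (b) and continuous dependence on initial data, convergence is uniform on compact sets of rest states. If $g$ is continuous and $\mathcal R$ is a neighborhood of the origin, then $f$ must map every neighborhood of the origin onto a neighborhood of zero [4, 5]. This fails for $f=B(x)u$ with $\operatorname{rank}B(0)=m<n$. For such systems some restriction on $u(0)$ is therefore unavoidable.

We use two published results. In both, a *periodic stabilizer* is a continuous map $k(t,x)$, periodic in $t$, such that $k(t,0)=0$ and the origin of $\dot x=f(x,k(t,x))$ is uniformly globally asymptotically stable.

**Lemma 1** (Kurzweil [16]). *If $k$ is a periodic stabilizer, there are a smooth function $V(t,x)$ with the same period and functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that*
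$$\alpha_1(\|x\|)\le V\le\alpha_2(\|x\|),\qquad \partial_tV+\partial_xV\,f(x,k(t,x))<0\quad(x\ne0).$$

**Lemma 2** (Coron [8]). *Let $f=B(x)u$ with $B$ smooth. If the Lie algebra generated by the columns of $B$ spans $\mathbb R^n$ at every $x\ne0$, then a smooth periodic stabilizer exists.*

## 3. Parallel Control from Rest

### 3.1 A Parallel Controller without a Clock

For each $x\neq0$ we construct a closed curve in the input space that passes through $u=0$ and does not cross itself. A point on such a curve determines a phase.

**Theorem 1.** *Let $m\ge2$, and let $f$ be $C^q$ with $1\le q\le\infty$. If (1) has a periodic stabilizer, then it is globally stabilized from rest by a parallel law that is $C^q$ away from the origin. Moreover, $\mathcal R\setminus\{0\}$ can be taken open.*

**Remark 2.** Openness means that each $x(0)\neq0$ tolerates a small error in $u(0)$, although the tolerance shrinks as $x(0)\to0$. At this level of generality $g$ may be unbounded near the origin. Section 4.2 shows that the hypothesis $m\ge2$ cannot be removed.

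***Proof.*** Write $k$ and $V$ as functions of the phase $\theta\in\mathbb S$, and put $\mathcal M=\mathbb S\times(\mathbb R^n\setminus\{0\})$. By Lemma 1,
$$\partial_xV\,f(x,k(\theta,x))<0\quad\text{on }\mathcal C=\{(\theta,x)\in\mathcal M:\partial_\theta V\ge0\}.$$
The set $\mathcal C$ is closed in $\mathcal M$. Below, functions of $x\ne0$ that must be sufficiently large or small are chosen on compact shells and joined by a partition of unity.

*Step 1: Spiral coordinates.* Choose a smooth function $\rho>0$ on $\mathbb R^n\setminus\{0\}$ with
$$\max_\theta\|k(\theta,x)\|\le\rho(x)\le\max_\theta\|k(\theta,x)\|+\|x\|.$$
Then $\rho(x)\to0$ as $x\to0$. Next choose a smooth $A(x)\ge10$ so large that, on $\mathcal C$,
$$\|v-k(\theta,x)\|\le12m\,\rho(x)/A(x)\quad\Longrightarrow\quad\partial_xV\,f(x,v)<0.$$
For $a>-1$ define
$$H(\theta,a,x)=\rho\left(\frac{(1+a)e^{\mathrm i(\theta+a)}-1}{A},\ \sin Aa,\ \dots,\ \sin A^{m-2}a\right),\tag{3}$$
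where the sines are absent if $m=2$. By Lemma 3 in Appendix A, each point of $\mathcal C$ admits a number $a\ge0$ with
$$a<2A(x),\qquad\partial_xV\,f(x,H(\theta,a,x))<0.\tag{4}$$

For fixed $a$, these conditions are open in $(\theta,x)$. Hence there are numbers $a_j\ge0$ and smooth functions $\chi_j\ge0$ on $\mathcal M$, $j\ge1$, whose supports $K_j$ are compact and locally finite, such that (4) holds on $K_j$ with $a=a_j$, and
$$\sum_j\chi_j>\partial_\theta V\quad\text{on }\mathcal M.\tag{5}$$
To obtain (5), take functions whose sum is one on $\mathcal C$ and multiply them by $1+(\partial_\theta V)^2$.

*Step 2: Separating the phases at which different inputs are needed.* Let $N_j$ be positive integers, to be fixed below. Choose pairwise disjoint sets $F_j\subset\mathbb S\setminus\{0\}$, where $F_j$ consists of $N_j$ equally spaced points.

Each $K_j$ meets only finitely many $K_l$. So the sets $F_j$ have closed neighborhoods $J_j\subset\mathbb S\setminus\{0\}$ such that $J_j\cap J_l=\emptyset$ whenever $j\ne l$ and $K_j\cap K_l\ne\emptyset$. Smoothing a sawtooth with jumps at $F_j$ gives a smooth function $s_j$ on $\mathbb S$ with
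$$s_j'=-1\ \text{ outside }J_j,\qquad|s_j|\le2\pi/N_j.$$
Define
$$W=V+\sum_j\chi_js_j,\qquad E_j=K_j\cap\{\theta\in J_j\}.$$
Then $\partial_xW=\partial_xV+\sum_js_j\,\partial_x\chi_j$ everywhere. Outside $\bigcup_jE_j$,
$$\partial_\theta W=\partial_\theta V-\sum_j\chi_j+\sum_js_j\,\partial_\theta\chi_j.$$

Given any positive continuous function $\eta$ on $\mathcal M$, we can choose $N_j$ with $(2\pi/N_j)(\chi_j+\|D\chi_j\|)\le2^{-j}\eta$. This choice does not depend on $J_j$. By (4), (5) and local finiteness, a sufficiently small $\eta$ gives
$$\tfrac12V\le W\le2V,\qquad\partial_\theta W<0\ \text{ outside }\bigcup_jE_j,\qquad\partial_xW\,f(x,H(\theta,a_j,x))<0\ \text{ on }E_j.\tag{6}$$

The sets $E_j$ are compact, pairwise disjoint and locally finite, and they miss $\{\theta=0\}$. Hence there is a smooth function $a^*$ on $\mathcal M$ with
$$0\le a^*\le2A,\qquad a^*=a_j\ \text{ on }E_j,\qquad a^*(0,x)=0.$$
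Put $\gamma(\theta,x)=H(\theta,a^*(\theta,x),x)$, so that $\gamma(0,x)=0$.

At each point of $\mathcal M$, some $\omega>0$ satisfies
$$\omega\,\partial_\theta W+\partial_xW\,f(x,\gamma)<0.\tag{7}$$
Indeed, by (6), a small $\omega$ works on $\bigcup_jE_j$ and a large one works elsewhere. Condition (7) is open, and it is convex in $\omega$. A partition of unity therefore gives a smooth $\omega(\theta,x)>0$ satisfying (7) throughout $\mathcal M$.

*Step 3: The control law.* For $\zeta=(\zeta_1,\zeta')\in\mathbb R\times\mathbb R^{m-2}$ with $\|\zeta\|\le1$, set
$$U(\theta,\zeta,x)=H\big(\theta,\,a^*(\theta,x)+\nu(x)\zeta_1,\,x\big)+\big(0,\nu(x)\zeta'\big).$$
Here $\nu$ is smooth, $0<\nu\le\min\{1/2,\rho\}$, and $\nu$ is so small that (7) still holds with $U$ in place of $\gamma$. Formula (3) gives
$$\|U\|\le(m+2)\rho(x).\tag{8}$$

If $u=U(\theta,\zeta,x)$ and $a=a^*+\nu\zeta_1$, then
$$1+A(u_1+\mathrm iu_2)/\rho=(1+a)e^{\mathrm i(\theta+a)}.$$
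The modulus determines $a$, and the argument then determines $\theta$. After that $\zeta$ is determined as well, all smoothly in $(x,u)$. Thus $(\theta,\zeta,x)$, with $\|\zeta\|<1$, are smooth coordinates on an open subset of $\mathbb R^{n+m}$.

Let $\psi(\zeta)$ be a smooth cutoff, equal to one for $\|\zeta\|\le1/2$ and to zero for $\|\zeta\|\ge3/4$. On this open subset define
$$g=\psi(\zeta)\big[\omega\,\partial_\theta U-\partial_\zeta U\,\zeta+\partial_xU\,f(x,u)\big],\tag{9}$$
and put $g=0$ elsewhere. By (8), the set $\{\|\zeta\|\le3/4\}$ is closed in $\mathbb R^{n+m}\setminus\{0\}$. So $g$ is $C^q$ away from the origin.

Let $\mathcal R=\{\|\zeta\|<1/2\}\cup\{0\}$. It contains every rest state, because $(x,0)$ with $x\neq0$ has coordinates $\theta=0$, $\zeta=0$. On $\mathcal R\setminus\{0\}$ the closed loop is
$$\dot x=f(x,U),\qquad\dot\theta=\omega,\qquad\dot\zeta=-\zeta.$$
Hence $\mathcal R$ is forward invariant and $W$ strictly decreases. While $x$ lies in a compact shell, the solution continues and $\dot W$ is bounded above by a negative constant. Therefore $W\to0$, in finite or infinite time. The bounds $\alpha_1/2\le W\le2\alpha_2$ and (8) now give (a) and (b). $\blacksquare$

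### 3.2 A Real-Analytic Parallel Controller

The preceding construction relies on cutoff functions. We now give an explicit law for systems of the form
$$\dot x_1=u_1,\qquad\dot w=b(x)v,\tag{10}$$
where $n,m\ge2$, $x=(x_1,w)\in\mathbb R\times\mathbb R^{n-1}$ and $u=(u_1,v)\in\mathbb R\times\mathbb R^{m-1}$. Write $p(x)=b(x)^Tw$.

**Assumption 1.** The matrix $b$ is smooth. There are constants $C_0,c_0,r_0>0$ and an integer $L\ge2$ such that $\|b\|\le C_0$ and $\|\partial_wp\|\le C_0$ everywhere, and
$$\int_{-r}^r\|p(\tau,w)\|\,d\tau\ge c_0r^L\|w\|\qquad(w\in\mathbb R^{n-1},\ 0<r\le r_0).\tag{11}$$

Inequality (11) is a quantitative form of the rank condition in [9]. For a parameter $\varepsilon>0$, define
$$\sigma=\frac{\varepsilon^2\|w\|^2}{1+\|w\|^2},\qquad\kappa=\sigma^{L+1},\qquad\Gamma(u_1)=\frac{\varepsilon u_1^2}{1+u_1^2},$$
$$z=v+\Gamma p,\qquad P=x_1-z_1,\qquad\mu=\sigma-P^2,\qquad Q=u_1+z_1-\kappa-\mu P.\tag{12}$$
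The variables $(P,Q,w,z)$ are global coordinates on $\mathbb R^{n+m}$, since $x_1$, $u_1$ and $v$ can be recovered from them in that order.

Let $d=(1,0,\dots,0)^T\in\mathbb R^{m-1}$. The derivatives $\dot\sigma$, $\dot\kappa$ and $\dot p$ along (10) are explicit functions of $(x,u)$. The proposed law is $\dot u_1=g_1$, $\dot v=g_v$, where
$$\begin{aligned}g_1&=-P+\mu Q+(\sigma-3P^2)(Q+\mu P)+\dot\sigma P+\dot\kappa+z_1-\kappa,\\ g_v&=-z+\kappa d-\Gamma\dot p-\Gamma'(u_1)\,g_1\,p.\end{aligned}\tag{13}$$

**Theorem 2.** *Let Assumption 1 hold, and let $\varepsilon>0$ be sufficiently small. Then (13) globally stabilizes (10) from rest. The law is smooth on $\mathbb R^{n+m}$ and is real-analytic wherever $b$ is.*

*In addition, every solution starting outside the codimension-two submanifold $\{P=Q=0\}$ tends to the origin. This submanifold contains no rest state other than the origin.*

**Remark 3.** The term $-\Gamma p$ in $v=z-\Gamma p$ is a damping feedback of the kind used in [9]. The pair $(P,Q)$ is a pumped and damped oscillator, as in [14, 15]. Such an oscillator never starts if its initial amplitude is zero. The new ingredient is the force $\kappa d$ together with the shift $P=x_1-z_1$, which gives the oscillator a nonzero amplitude at every nonzero rest state. The main task is to show that this force does not push $w$ far before the oscillation has grown.

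***Proof.*** The regularity claims are evident from (13). Differentiating (12) gives the closed loop
$$\dot P=Q+\mu P,\qquad\dot Q=-P+\mu Q,\qquad\dot z=-z+\kappa d,\qquad\dot w=b\,(z-\Gamma p).\tag{14}$$
Put $R=(P^2+Q^2)^{1/2}$ and $\ell=\|w\|$. Then
$$\dot R=(\sigma-P^2)R,\qquad\tfrac12\tfrac{d}{dt}\ell^2=-\Gamma\|p\|^2+p^Tz.\tag{15}$$
Solutions exist for all $t\ge0$, because $z$ is bounded and $R$ and $\ell$ grow at most exponentially.

Below, $c$ and $C$ denote positive constants that depend only on the constants in Assumption 1. We take $\varepsilon\le1/4$ and reduce it finitely many times. Since $\sqrt\sigma\le\varepsilon\min\{1,\ell\}$,
$$\sigma\le\varepsilon^2,\qquad\kappa\le\varepsilon^2\sigma^L\ell.\tag{16}$$

*Step 1: The oscillator.* If $R(0)>0$, write $P=R\sin\vartheta$, $Q=R\cos\vartheta$ and $S=R^{-2}$. Then
$$\dot\vartheta=1,\qquad\dot S=-2\sigma S+2\sin^2\vartheta.$$
Whenever $\sigma\le\bar\sigma$ on $[t,t+\pi]$, with $0<\bar\sigma\le\varepsilon^2$, it follows that
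$$S(t+\pi)\ge e^{-2\pi\bar\sigma}\big(S(t)+\pi\big).$$
The right side is at least one. As a function of $S(t)$, it is an increasing affine contraction whose fixed point is at least $c/\bar\sigma$. Iterating, and using $\dot R\le R$ between the sampling times, we obtain
$$R(t)\le1\ \ (t\ge\pi),\qquad\sup_tR^2\le C\max\Big\{R(0)^2,\ \sup_t\sigma\Big\},\qquad\limsup_{t\to\infty}R^2\le C\limsup_{t\to\infty}\sigma.\tag{17}$$
These bounds are trivial if $R(0)=0$. By (14) and (17), *the whole state tends to zero whenever $w$ does.*

*Step 2: Invariant sets.* Define
$$\mathcal E=\{\|z\|\le2\kappa\},\qquad\mathcal R=\mathcal E\cap\{R\ge\kappa/2\}.$$
The part of either set on which $w=0$ is the invariant set $\{w=0,\ z=0\}$.

On the remainder of $\mathcal E$, we combine (15) and (16) with the identity $\dot\sigma/\sigma=2\dot\ell/(\ell(1+\ell^2))$. This gives
$$|\dot\ell|\le C\varepsilon\ell,\qquad|\dot\sigma|\le C\varepsilon\sigma,\qquad\dot\ell\le C\varepsilon^2\sigma^L\ell,\qquad\dot\sigma\le\sigma^3.\tag{18}$$
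In particular, $w$ cannot reach zero in finite time within $\mathcal E$. Where $\|z\|=2\kappa>0$,
$$\tfrac d{dt}(\|z\|-2\kappa)\le-\kappa+C\varepsilon\kappa<0.$$
At points of $\mathcal E$ where $R=\kappa/2>0$,
$$\tfrac d{dt}\log(R/\kappa)\ge\sigma-\kappa^2/4-(L+1)\sigma^2>0.$$
So $\mathcal E$ and $\mathcal R$ are forward invariant. By (18), $\ell$ and $\sigma$ change by a factor of at most two over any time interval of length $2\pi$ in $\mathcal E$.

At a rest state, $z=0$ and $\kappa=-Q-\mu P$. If $R\le1$, then $|\mu|\le1$ and so $\kappa\le\sqrt2R$. The same inequality is obvious if $R>1$. Thus $\mathcal R$ contains all rest states. Also, $R=0$ at a rest state forces $w=0$ and $x_1=0$.

*Step 3: Start-up.* In this step and the next, consider a solution in $\mathcal E$ with $w(0)\ne0$ and $R(0)>0$. Put $Y=\sigma/R^2$. By (15) and (18),
$$\dot Y=Y\big(\dot\sigma/\sigma-2\sigma+2P^2\big)\le\sigma(2-Y).$$
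Let $t_1\in[0,\infty]$ be the first time at which $Y\le3$. Then $Y\le3$ for all $t\ge t_1$.

On $[0,t_1)$ we have $\frac d{dt}\log Y\le-\sigma/3$. If $t_1>0$, this gives
$$\int_0^{t_1}\sigma\,dt\le3\log Y(0).\tag{19}$$
If $t_1=\infty$, then $\sigma$ is integrable and has bounded derivative. In that case $\sigma\to0$, and hence $w\to0$.

Suppose now that the solution starts in $\mathcal R$, and write $\sigma_0=\sigma(0)$. Then $Y(0)\le4\sigma_0^{-2L-1}$, so the integral in (19) is at most $C\log(1/\sigma_0)$. By (18), $\frac d{dt}(1/\sigma)\ge-\sigma$. Since $\sigma_0\le\varepsilon^2$ is small,
$$\frac1\sigma\ge\frac1{\sigma_0}-C\log\frac1{\sigma_0}\ge\frac1{2\sigma_0}\qquad\text{on }[0,t_1).$$
Using (18) again, together with $L\ge2$, we get
$$\log\frac{\ell(t)}{\ell(0)}\le C\int_0^t\sigma^2\,dt\le C\sigma_0\log\frac1{\sigma_0}\le\log2\qquad(0\le t<t_1).\tag{20}$$

*Step 4: Decay.* Assume $t_1<\infty$. Let $I=[t_0,t_0+2\pi]$ with $t_0\ge\max\{t_1,\pi\}$, and mark values at $t_0$ with an asterisk. By (17), $R\le1$ on $I$. Hence
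$$|u_1|=|Q+\mu P+\kappa-z_1|\le3,\qquad\Gamma\ge\varepsilon u_1^2/10.$$

On $I$ we also have $R^2\ge\sigma/3\ge\sigma_*/6$ and $|z_1|\le C\sigma_*^3$. Since $\vartheta$ makes a full turn, $P$ equals $R$ at one instant of $I$ and $-R$ at another. Therefore $x_1=P+z_1$ sweeps the interval $[-r,r]$, where $r=\sqrt{\sigma_*}/3\le r_0$.

Let $D=\int_I\Gamma\|p\|^2dt$. By (14), (16) and the Cauchy–Schwarz inequality,
$$\max_I\|w-w_*\|\le C\sqrt{\varepsilon D}+C\varepsilon^2\sigma_*^L\ell_*.$$
Now (11) and $\dot x_1=u_1$ yield
$$\begin{aligned}c\,\sigma_*^{L/2}\ell_*&\le\int_I|u_1|\,\|p(x_1,w_*)\|\,dt\\&\le\int_I|u_1|\,\|p(x_1,w)\|\,dt+6\pi C_0\max_I\|w-w_*\|\\&\le C\sqrt{D/\varepsilon}+C\varepsilon^2\sigma_*^L\ell_*.\end{aligned}$$
For small $\varepsilon$ the last term is absorbed on the left, so $D\ge c\,\varepsilon\sigma_*^L\ell_*^2$.

On the other hand, (16) gives $\int_Ip^Tz\,dt\le C\varepsilon^2\sigma_*^L\ell_*^2$. Integrating (15) over $I$, we conclude that
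$$\ell(t_0+2\pi)^2\le\big(1-c\,\varepsilon\,\sigma(t_0)^L\big)\,\ell(t_0)^2.\tag{21}$$
Thus the sequence $\ell(t_0+2\pi j)$ decreases, and by (21) its limit cannot be positive. Since $\ell$ at most doubles between these times, $w\to0$.

*Step 5: Conclusion.* For solutions in $\mathcal R$, Steps 2–4 give $w\to0$ and $\ell(t)\le4\ell(0)$ for all $t\geq0$. Together with (17) and $\|z\|\le2\kappa$, this proves (a) and (b).

Finally, take any solution with $R(0)>0$, so that $R>0$ for all time. If it enters $\mathcal E$, then Steps 2–4 give $w\to0$. If it never does, then $\frac d{dt}\|z\|\le-\|z\|/2$, and hence $\kappa<\|z\|/2\to0$. In both cases the state tends to the origin by Step 1. $\blacksquare$

### 3.3 Universality Discussion

We now ask how regular the law can be for a general driftless system
$$\dot x=B(x)u.\tag{22}$$
The *rank condition* at a point means that the Lie algebra generated by the columns of $B$ spans $\mathbb R^n$ there.

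**Theorem 3.** *Let $m\ge2$, let $B$ be smooth, and let the rank condition hold at every $x\neq0$. Then (22) is globally stabilized from rest by a parallel law that is $C^1$ on $\mathbb R^{n+m}$ and smooth away from the origin.*

***Proof.*** See Appendix B.

**Theorem 4.** *Let $n,m\ge2$, let $B$ be real-analytic near $0$, and let the rank condition hold at $0$. Then (22) is locally stabilized from rest by a parallel law that is real-analytic on a neighborhood of the origin.*

***Proof.*** See Appendix C.

**Remark 4.** These laws depend on the initial condition, so a robust version must not have a reaching phase. Integral sliding modes [1, 17] meet this requirement. Let $g$ be a law from Theorems 2–4, and let a disturbance $\Delta(t)$, with components bounded by $\Delta_0$, act on the input rate. With $m$ further integrators and a gain $\beta>\Delta_0$, the loop becomes
$$s=u-\int_0^tg(x,u)\,dt,\qquad\dot u=g(x,u)-\beta\operatorname{sgn}(s)+\Delta.$$
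Since $s(0)=0$ and $\dot s=\Delta-\beta\operatorname{sgn}(s)$, every Filippov solution has $s\equiv0$. The motion from rest is therefore unchanged.

## 4. Examples

### 4.1 The Unicycle

Let $x_1\in\mathbb R$ be the heading of a unicycle and $w\in\mathbb R^2$ its position. Let $u_1$ be its turning rate and $v$ its forward speed. Then (10) holds with $b=(\cos x_1,\sin x_1)^T$. With unit mass and inertia, $\dot u_1$ and $\dot v$ are the applied torque and force.

Here $p=w_1\cos x_1+w_2\sin x_1$. For $0\le\tau\le\pi/4$,
$$|p(\tau,w)|+|p(-\tau,w)|=2\max\{|w_1|\cos\tau,\ |w_2|\sin\tau\}\ge\sqrt2\,\|w\|\sin\tau\ge\tau\|w\|.$$
So Assumption 1 holds with $C_0=1$, $c_0=1/2$, $r_0=\pi/4$ and $L=2$. The quantities needed in (13) are
$$\kappa=\sigma^3,\qquad\dot\sigma=\frac{2\varepsilon^2pv}{(1+\|w\|^2)^2},\qquad\dot p=v+u_1(w_2\cos x_1-w_1\sin x_1).$$

By Theorem 2, for small $\varepsilon$ this real-analytic, static, time-invariant feedback parks the vehicle from every configuration at rest. Small initial errors produce only small motions.

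A purely sideways offset is instructive. There $x_1=w_1=0$ and $w_2\ne0$, so the damping signal $p$ vanishes. Nevertheless $(P,Q)=(0,-\kappa)\neq0$, and the parking maneuver starts by itself.

### 4.2 A Single-Input System

**Proposition 1.** *The system*
$$\dot x_1=u,\qquad\dot x_2=-x_2u^2$$
*has a smooth periodic stabilizer, but no parallel law stabilizes it from rest, even locally.*

***Proof.*** Under the feedback $u=-x_1+x_2\sin t$, the quantity $|x_2|$ is nonincreasing, and $|x_1|\le\max\{|x_1(0)|,|x_2(0)|\}$. This gives stability.

Let $x_2\to c$. The linear equation for $x_1$ then shows that $u-\frac c2(\sin t+\cos t)\to0$. If $c\ne0$, then $\int u^2dt=\infty$, which forces $x_2\to0$, a contradiction. So $c=0$ and $x\to0$. Uniformity follows from periodicity.

Now suppose that $g$ stabilizes the system locally from rest. Since $f(x,0)\equiv0$, each zero of $g(\cdot,0)$ gives an equilibrium of the closed loop. Thus $g(\cdot,0)$ has no zero on some punctured disc. By connectedness it has a constant sign $\varsigma\in\{-1,1\}$ there.

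Start from a rest state with $\varsigma x_1(0)>0$, so close to the origin that $x$ remains in the disc. As long as $x\ne0$, we have $\varsigma\dot u>0$ whenever $u=0$, so $\varsigma u\ge0$. Hence $\varsigma x_1$ never decreases, and $x$ cannot tend to zero. $\blacksquare$

One auxiliary controller state removes this obstruction for every single-input system with a periodic stabilizer. It suffices to add a fictitious second input and apply Theorem 1.

## 5. Conclusions

The initialization $u(0)=0$ strictly enlarges the class of plants that parallel control can stabilize. With two or more inputs, a parallel law started from rest can replace any periodic stabilizer. With one input it cannot always do so. For the driftless systems of Theorems 3 and 4, the law can be chosen globally $C^1$ and locally real-analytic, respectively.

These results are qualitative. The constructions use small gains and may converge slowly, and no rate is claimed. We have not determined whether the global law of Theorem 3 can always be made $C^\infty$ at the origin, nor whether finitely many affine pieces can achieve the same results.

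## Appendix A. A Lemma on Spirals

**Lemma 3.** *Let $m\ge2$ and $A\ge10$, and let $h(\theta,a)$ be the map (3) with $\rho=1$. For every $\theta\in\mathbb S$ and every $v\in\mathbb R^m$ with $\|v\|\le1$, there is $a\in[0,2A)$ such that $\|h(\theta,a)-v\|\le12m/A$.*

***Proof.*** Write $v_1+\mathrm iv_2=\lambda e^{\mathrm i\phi}$ with $0\le\lambda\le1$. Choose $a_0\in[A\lambda,A\lambda+2\pi)$ with $\theta+a_0\equiv\phi\pmod{2\pi}$. At $a_0$, the error in the complex component is at most $(2\pi+2)/A$.

For $j=1,\dots,m-2$, choose $a_j\in[a_{j-1},a_{j-1}+2\pi A^{-j}]$ with $\sin A^ja_j=v_{j+2}$. Put $a=a_{m-2}$. Then $a\le A+7<2A$, and $0\le a-a_j\le7A^{-j-1}$ for each $j\ge0$.

Each sine component therefore has error at most $7/A$. On $[0,A+7]$ the complex component has derivative of modulus at most two, so its error is at most $(2\pi+16)/A\le23/A$. The total error is at most $(23+7(m-2))/A\le12m/A$. $\blacksquare$

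## Appendix B. Proof of Theorem 3

By Lemma 2, Theorem 1 applies. Let $g_0$ be the law (9), and let $\psi_0$ be its cutoff $\psi(\zeta)$, extended by zero. By (8), both $g_0(x,v)$ and $\psi_0(x,v)$ vanish for $\|v\|>(m+2)\rho(x)$.

Let $\lambda:\mathbb R^n\setminus\{0\}\to(0,1]$ be smooth. For $x\ne0$ put $v=u/\lambda(x)$ and define
$$g(x,u)=\lambda^2g_0(x,v)+\lambda\,\psi_0(x,v)\big(\partial_x\lambda\,B(x)v\big)v.\tag{23}$$
Set $g(0,u)=0$. This law vanishes for $\|u\|>(m+2)\rho(x)$, so it is smooth away from the origin.

For $(x,v)\in\mathcal R\setminus\{0\}$, the closed loop is
$$\dot x=\lambda B(x)v,\qquad\dot v=\lambda g_0(x,v).$$
This is the closed loop of Theorem 1 multiplied by a positive function. The argument at the end of that proof therefore applies unchanged, and $g$ globally stabilizes (22) from rest.

It remains to choose $\lambda$. Put $\Lambda=\lambda+\|D\lambda\|+\|D^2\lambda\|$. Differentiating $v$ in $x$ or in $u$ introduces one factor $1/\lambda$, while both terms of (23) carry a factor $\lambda$. Consequently, if $\Lambda\le1$,
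$$\|g(x,u)\|+\|Dg(x,u)\|\le M(x)\Lambda(x)\qquad(x\ne0),$$
where $M$ is a positive continuous function independent of $\lambda$.

Take $\lambda=\sum_j\epsilon_j\phi_j$, where $\{\phi_j\}$ is a locally finite smooth partition of unity on $\mathbb R^n\setminus\{0\}$ with compact supports. For sufficiently small $\epsilon_j>0$ we have $\Lambda\le\min\{1,\|x\|^2/M\}$. Then $\|g\|+\|Dg\|\le\|x\|^2$ away from the origin. Hence $g$ is $C^1$ on $\mathbb R^{n+m}$, with $Dg(0,0)=0$. $\blacksquare$

## Appendix C. Proof of Theorem 4

We reduce (22) locally to the form (10). The reduction uses a trajectory with controllable linearization, a device due to Coron [8] and Sontag [18].

*Step 1: A regular trajectory.* Let $B_i$ denote the columns of $B$. We use two standard facts [19].

- The time-one endpoint map from $x=0$ is $C^1$ near the zero control in $L^2([0,1],\mathbb R^m)$.
- Under the rank condition, there are indices $i_1,\dots,i_n$ and arbitrarily small times at which the map $(t_1,\dots,t_n)\mapsto e^{t_nB_{i_n}}\circ\dots\circ e^{t_1B_{i_1}}(0)$ has rank $n$.

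The latter map is the restriction of the endpoint map to a linear space of piecewise constant controls. So the endpoint map has surjective differential at some small control. Polynomials are dense in $L^2$, and $B(0)\ne0$ by the rank condition. Hence the differential is also surjective at a polynomial control $\bar u$ with $B(0)\bar u(0)\ne0$.

Let $\bar x(t)$ be the corresponding trajectory. The linearization along it is controllable on $[0,1]$ and has analytic coefficients. It is therefore controllable on every subinterval.

*Step 2: Normal form.* Since $\dot{\bar x}(0)\ne0$, there is an analytic function $\tau$ near $0$ with $\tau(\bar x(t))=t$ for small $t$. Choose analytic coordinates $(x_1,w)$, centered at $0$, in which
$$B(x)\,\bar u(\tau(x))=\partial/\partial x_1.$$
Let $G(x)$ be an analytic $m\times m$ matrix whose first column is $\bar u(\tau(x))$ and whose other columns form a basis of the kernel of the row vector $dx_1\,B(x)$. This row vector takes the value one on the first column, so $G$ is invertible.

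The substitution $u=G(x)\tilde u$ gives the form (10) with $b$ analytic. It preserves rest states, and it carries analytic parallel laws to analytic parallel laws.

In the new variables, $\bar x(t)=(t,0)$ and the control is $\tilde u=(1,0)$. The linearized equation for $w$ is $\delta\dot w=b(t,0)\,\delta v$. By controllability, no $\xi\ne0$ satisfies $b(t,0)^T\xi\equiv0$. By analyticity and compactness of the unit sphere, there are $L\ge2$ and $c,\delta>0$ such that
$$\max_{0\le l<L}\|\partial_{x_1}^lb(0,w)^T\xi\|\ge c\|\xi\|\qquad(\|w\|\le\delta).$$

Expand $b(\cdot,w)^T\xi$ to degree $L-1$. All norms on polynomials of this degree are equivalent. After rescaling, the integral of the norm of the Taylor polynomial over $[-r,r]$ is therefore at least $c'r^L\|\xi\|$ for $r\le1$. The remainder contributes $O(r^{L+1})\|\xi\|$. Thus, for some $c_0,r_0>0$,
$$\int_{-r}^r\|b(t,w)^T\xi\|\,dt\ge c_0r^L\|\xi\|\qquad(\|w\|\le\delta,\ 0<r\le r_0).\tag{24}$$

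*Step 3: Localization.* Shrink $\delta$ so that $b$ is analytic near $\{|x_1|\le\delta,\ \|w\|\le\delta\}$, and then take $r_0<\delta$. Let $\phi:\mathbb R\to[0,1]$ be smooth, supported in $(-\delta,\delta)$, and equal to one on $[-r_0,r_0]$. Put
$$\tilde b(x)=b\big(\phi(x_1)x_1,\ \phi(\|w\|)w\big).$$
This matrix and its first derivatives are bounded, and $\partial_w\tilde b=0$ for $\|w\|\ge\delta$. Together with (24), this shows that $\tilde b$ satisfies Assumption 1.

Apply Theorem 2 to $\tilde b$. Since $\tilde b=b$ near $0$, the resulting law is analytic near the origin. By property (b), solutions from sufficiently small rest states never leave the region where $\tilde b=b$. The union of their forward orbits is the set required by Definition 1. $\blacksquare$
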